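# THE GENERALIZED STABLE SET PROBLEM CAN BE NP-HARD WHEN THE UNDERLYING GRAPHS ARE EASY

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized stable set problem asks for a maximum weight 0–1 solution of the inequality system of a bidirected graph. For closed (that is, simple and transitive) bidirected graphs, it is known to be solvable in polynomial time if the underlying graph is perfect, claw-free or triangulated. One may therefore hope that it is tractable whenever the maximum weighted stable set problem is tractable for the underlying graphs. We show that this is false unless P = NP. We construct a hereditary class of graphs for which the maximum weighted stable set problem is solvable in polynomial time, while the generalized problem is strongly NP-hard for closed bidirected graphs with underlying graphs in the class. A second construction separates the two problems in the opposite direction.

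## 1 Introduction

A *bidirected graph* $G=(V,E)$, in the sense of Edmonds and Johnson [4], is a graph in which each end of each edge carries a plus or a minus sign. Forgetting the signs gives the *underlying graph* $\underline G$. An edge with ends $u$ and $v$ stands for one of the inequalities

$$
\begin{array}{rl}
x_u+x_v\le 1 & \text{if its signs are } (+,+),\\
x_u+x_v\ge 1 & \text{if its signs are } (-,-),\\
x_u\le x_v & \text{if it has a plus at } u \text{ and a minus at } v.
\end{array}
$$

A *solution* of $G$ is a 0–1 vector satisfying all of them, and we identify it with its support. Given $w\in\mathbb Z^V$, the *generalized stable set problem* (GSSP) is

$$\text{maximize}\Big\{\sum_{v\in V}w(v)x_v \ \Big|\ x \text{ is a solution of } G\Big\}. \tag{1.1}$$

When all signs are plus, this is the maximum weighted stable set problem (MWSS). Following Johnson and Padberg [11], one may assume that $G$ is *closed*: it is simple and already contains every edge implied by two others. In this normal form $\underline G$ shows all pairwise dependencies between the variables.

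The underlying graph of a closed $G$ says much about (1.1). Ikebe and Tamura [9] and Sewell [15] proved that the strong biclique inequalities describe the convex hull of the solutions exactly when $\underline G$ is perfect. Tamura [16] gave a reduction of GSSP to MWSS which preserves perfectness. With the method of Grötschel, Lovász and Schrijver [7], it solves (1.1) in polynomial time when $\underline G$ is perfect; see also Fujie and Tamura [6]. Nakamura and Tamura obtained polynomial time algorithms when $\underline G$ is claw-free [13] or triangulated [14]. In each case a class that is easy for MWSS stays easy for GSSP.

Tamura's reduction deletes edges of $\underline G$, so in general it leaves a given class. The strongest improvement one could ask for is a reduction that calls MWSS only on $\underline G$ and its induced subgraphs. It would extend the polynomiality results above to every hereditary class for which MWSS is tractable. Our aim is to show that no such reduction exists unless P = NP. We prove the following.

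- There is a hereditary class $\mathcal C$ for which MWSS is solvable in polynomial time, given only the graph and its weights, while GSSP is NP-hard for closed $G$ with $\underline G\in\mathcal C$ and weights in $\{0,\dots,5\}$. Under the Exponential Time Hypothesis (ETH), such instances on $N$ vertices cannot be solved in time $2^{o(\sqrt N)}$.
- There is a class of closed bidirected graphs, preserved by vertex deletions and reflections, for which GSSP is solvable in polynomial time, while MWSS is NP-hard for the underlying graphs.

We know of no published separation in either direction. In our hard instances, each vertex that meets a minus sign has just two plus ends and two minus ends. Neither number can be lowered to one (Proposition 2.2).

Our graphs follow the layout by which Bonnet and Chang [2] proved that the stable set problem is NP-hard for graphs excluding a planar induced minor; see also [3]. Each column is a complete bipartite graph and stores a bit, and each row acts as a long path which tests these bits. What is new is the piece placed where a row crosses a column. In the bidirected graph, suitable weights make the piece act as a path for both values of the bit. In the underlying graph, *every* choice of weights cuts the row for at least one value. This makes a dynamic program possible, whose states are bounded as in string matching [1] and pattern-based optimization on sequences [12].

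Section 2 collects definitions and simple facts. Section 3 gives the algorithm. Section 4 constructs the piece and proves the main theorem, and Section 5 treats the opposite direction.

## 2 Preliminaries

A bidirected graph is *simple* if it has no loops and no parallel edges. It is *transitive* if, for any edges $uv$ and $vt$ with different signs at $v$, it has an edge $ut$ carrying the sign of $uv$ at $u$ and the sign of $vt$ at $t$. It is *closed* if it is simple and transitive, and *pure* if it has no $(-,-)$-edge. Thus $G$ is pure exactly when $\emptyset$ is a solution.

We write $N^+(v)$ and $N^-(v)$ for the sets of neighbors joined to $v$ by an edge with a plus and a minus at $v$, respectively. The *reflection* at $v$ reverses all signs at $v$, and corresponds to replacing $x_v$ by $1-x_v$. It preserves closedness and $\underline G$, interchanges $N^+(v)$ and $N^-(v)$, and does not affect these sets for other vertices. The convex hull of the solutions is denoted by $P_I(G)$.

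For an undirected graph $H$ with nonnegative weights $w$, let $\alpha(H,w)$ be the maximum weight of a stable set. We write $N[X]$ for the set $X$ together with its neighbors. A class is *hereditary* if it is preserved by vertex deletions. For such a class it suffices to compute $\alpha$, since an optimal set can then be found by deleting vertices one at a time.

Let $G^{++}$ be the undirected graph on $V$ formed by the $(+,+)$-edges of $G$. We use the reduction of Sewell and Tamura in the following form.

**Lemma 2.1** (cf. [15, 16]). *Let $G$ be closed. Every solution of $G$ is stable in $G^{++}$, and every maximal stable set of $G^{++}$ is a solution. Hence for $w\ge0$ the optimal value of (1.1) is $\alpha(G^{++},w)$.*

**Proof.** The first statement is clear. Let $I$ be a maximal stable set of $G^{++}$, and suppose that it violates an edge $x_u\le x_v$. Then $u\in I$, and $v$ has a $(+,+)$-edge to some $t\in I$. Transitivity gives a $(+,+)$-edge $ut$, which is impossible. If $I$ violates a $(-,-)$-edge $uv$, then $u$ has a $(+,+)$-edge to some $t\in I$. Transitivity gives a violated edge $x_t\le x_v$, which we have just excluded. ∎

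Call a vertex $v$ of a closed $G$ a *hub* if neither $N^+(v)$ nor $N^-(v)$ is a clique of $\underline G$. These two sets are completely joined by transitivity, so a hub is the center of an induced 4-wheel of $\underline G$. The next proposition shows that any separation needs hubs. For posets it is due to Hibi and Li [8], and the bijection in its proof is also known (cf. [5]).

**Proposition 2.2.** *If a closed $G$ has no hub, then one can compute in polynomial time a unimodular affine map from the stable set polytope of $\underline G$ onto $P_I(G)$. In particular, (1.1) reduces to one instance of MWSS on $\underline G$.*

**Proof.** After reflections, every $N^-(v)$ is a clique. If $uv$ is a $(-,-)$-edge, transitivity gives $N^+(u)\subseteq N^-(v)$, so $N^+(u)$ is a clique too. Take a maximal stable set of the graph on $V$ formed by the $(-,-)$-edges. Its complement consists of ends of $(-,-)$-edges. It is also a solution, by Lemma 2.1 with all signs reversed. Reflect at all vertices of this solution. Now $G$ is pure, and every $N^-(v)$ is still a clique.

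Write $u<v$ if $u\in N^-(v)$. This is a strict partial order, and the solutions are the up-closed sets containing no $(+,+)$-edge. The minimal elements of a solution form a stable set of $\underline G$. Conversely, if $u<v$ and $vt$ is a $(+,+)$-edge, then so is $ut$. Hence the up-closure of a stable set of $\underline G$ is a solution.

Taking up-closures is therefore a bijection from stable sets $y$ to solutions $x$. Since $\{v\}\cup N^-(v)$ is a clique, it is given by the unitriangular map $x_v=y_v+\sum_{u<v}y_u$. ∎

We also need two standard facts.

**Lemma 2.3.** *For a hereditary class, MWSS reduces in polynomial time to MWSS for its 2-connected members. In particular, it is solvable in polynomial time for graphs whose blocks have bounded size.*

**Proof.** Components are treated separately, and graphs with at most two vertices are trivial. Let $B$ be an end block of $H$ with cut vertex $c$. Delete $B-c$ and give $c$ the weight $\alpha(B,w)-\alpha(B-c,w)\ge 0$. This lowers the optimum by exactly $\alpha(B-c,w)$, and the step can be repeated. ∎

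**Lemma 2.4.** *Let $\Psi$ be a 3-CNF formula with $n-1$ variables and $r$ clauses. One can construct in polynomial time $m\le 4r+1$ conjunctions $\Phi_1,\dots,\Phi_m$ of literals in $z_1,\dots,z_n$ with the following property. If $\nu(z)$ is the number of conjunctions true at $z$, then $\nu(1,\dots,1)=r$, and $\max_z\nu(z)$ is $r+1$ if $\Psi$ is satisfiable and $r$ otherwise.*

**Proof.** Add the new variable $z_n$ to each clause, and add the clause $\neg z_n$. Replace each clause $\ell_1\vee\dots\vee\ell_h$ by the $h$ conjunctions $\neg\ell_1\wedge\dots\wedge\neg\ell_{i-1}\wedge\ell_i$. Exactly one of them holds if the clause holds, and none holds otherwise. ∎

## 3 A stable set algorithm for arrays of tiles

In this section all graphs are undirected and all weights are nonnegative.

Consider a weighted graph in which one vertex may be marked as the *entry* and one as the *exit*. For $\xi,\eta\in\{0,1\}$, let $g(\xi,\eta)$ be the maximum weight of a stable set that avoids the entry if $\xi=0$ and avoids the exit if $\eta=0$. We call $g$ the *table* of the graph. The graph *splits* if

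$$g(0,0)+g(1,1)=g(0,1)+g(1,0),$$

or equivalently, if $g$ is a function of $\xi$ plus a function of $\eta$. A graph certainly splits if its entry or exit is absent, or if the two lie in different components.

A *tile* is a graph $\Gamma$ with an entry $p$, an exit $q\ne p$, and disjoint *sides* $Z_0,Z_1\subseteq V(\Gamma)\setminus\{p,q\}$ such that

(T1) every vertex of $Z_0$ is adjacent to every vertex of $Z_1$,

(T2) all neighbors of $p$ and of $q$ lie in $Z_0\cup Z_1$.

For $z\in\{0,1\}$ put $\Gamma^z=\Gamma-Z_{1-z}$. The tile is *exclusive* if, for every choice of weights, at least one of $\Gamma^0$ and $\Gamma^1$ splits.

An $m\times n$ *array* consists of disjoint tiles placed in $m$ rows and $n$ columns, with two kinds of added edges.

- In each row, the exit of each tile is joined to the entry of the next tile.
- In each column, all vertices of the sides $Z_0$ are joined to all vertices of the sides $Z_1$. These two unions are the *sides* of the column.

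For an array $H$ and $z\in\{0,1\}^n$, let $H^z$ be obtained by deleting side $1-z_j$ of column $j$, for every $j$. A stable set misses a side of each column, so

$$\alpha(H,w)=\max_z\alpha(H^z,w). \tag{3.1}$$

Fix a finite set $\mathcal T$ of exclusive tiles, each with at most $\kappa$ vertices. Let $\mathcal C(\mathcal T)$ be the class of all graphs isomorphic to an induced subgraph of an array of copies of these tiles. The algorithm does not receive an embedding into an array, so it works with a weaker structure which it can find by itself.

Let $(H,w)$ be a weighted graph on $V$. Partition $V$ into nonempty *layers* $V_1,\dots,V_\ell$, and write $V_{<j}$, $V_{\le j}$, $V_{>j}$ for the corresponding unions. In each $V_j$ choose disjoint sets $A_j^0,A_j^1$ which are completely joined, and which are both empty or both nonempty. The layer has the single *state* $0$ in the first case, and the states $0$ and $1$ in the second.

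The *cells* of layer $j$ are the components of the graph obtained from $H[V_j]$ by deleting the edges between $A_j^0$ and $A_j^1$. For a cell $C$ and a state $z$ put $C^z=C-A_j^{1-z}$. These data form a *layering* if the following hold for every $j$.

(L1) No edge joins $V_{<j}$ to $V_{>j}$.

(L2) Each cell of layer $j$ has at most one edge to $V_{<j}$ and at most one edge to $V_{>j}$. Their ends in the cell are its entry and its exit. Each block of the cell has at most $\kappa$ vertices.

(L3) If layer $j$ has two states, then for each of its cells $C$, at least one of $C^0$ and $C^1$ splits.

**Lemma 3.1.** *Given a layering of $(H,w)$, one can compute $\alpha(H,w)$ in polynomial time.*

**Proof.** By (L2) and Lemma 2.3, the tables of all $C^z$ can be computed in polynomial time. By (L1) and (L2), the edges between layers link the cells into disjoint *threads*, each with one cell in every layer of some interval.

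A *prefix* is a sequence $u=(u_1,\dots,u_j)$ of states of the first $j$ layers. Let $H^u$ be obtained from $H[V_{\le j}]$ by deleting all $A_i^{1-u_i}$, and put $f(u)=\alpha(H^u,w)$. As in (3.1), $\alpha(H,w)$ is the maximum of $f$ over the prefixes of length $\ell$. No edge of $H^u$ joins different threads.

Let $\theta$ be a thread with a cell $C$ in layer $j$. Its *message* $\mu_\theta(u)$ is the amount by which the optimum of its part of $H^u$ drops when the exit of $C$ is forbidden. Put $u'=(u_1,\dots,u_{j-1})$, with $\mu_\theta(u')=0$ if $\theta$ starts in layer $j$, and let $g$ be the table of $C^{u_j}$. A stable set avoids the entry of $C$ or the exit of the preceding cell. Hence, with

$$h_\theta(\eta)=\max\{g(0,\eta),\ g(1,\eta)-\mu_\theta(u')\},$$

we have

$$\mu_\theta(u)=h_\theta(1)-h_\theta(0),\qquad f(u)=f(u')+\sum_\theta h_\theta(1), \tag{3.2}$$

where the sum is over the threads meeting layer $j$.

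So the vector of messages and the next state determine both the next vector of messages and the increase of $f$. We process the layers in order and keep, for each message vector that occurs, one prefix with the largest $f$. All messages and values of $f$ lie between $0$ and $w(V)$. It remains to show that the prefixes of a given length $j\ge1$ have at most $2|V|$ different message vectors.

Call a cell $C$ of layer $i\le j$ a *break* for $u$ if $C^{u_i}$ splits. The first cell of a thread has no entry and is always a break. If the table $g$ splits, then (3.2) gives the message $g(0,1)-g(0,0)$, whatever the previous message was. Thus, if the last break of $\theta$ is in layer $i_\theta$, the states $u_{i_\theta},\dots,u_j$ determine $\mu_\theta(u)$.

Among the threads meeting layer $j$, choose one with the smallest $i_\theta$, say $i$. Let $C$ be its cell in layer $i$, and label $u$ by the pair $(C,u_i)$. For $i<k\le j$, the cell of this thread in layer $k$ does not split in state $u_k$. By (L3), only one state of layer $k$ has this property.

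Therefore two prefixes with the same label agree in positions $i,\dots,j$. For both of them, every thread meeting layer $j$ has its last break within these positions. So they have the same message vector, and there are at most $2|V|$ labels. ∎

**Lemma 3.2.** *Given a 2-connected graph $H\in\mathcal C(\mathcal T)$ and weights $w$, one can find a layering of $(H,w)$ in polynomial time.*

**Proof.** Call $(A^0,A^1)$ a *candidate pair* if both sets are empty, or if there is an edge $a_0a_1$ such that each $A^z$ arises from the neighborhood of $a_{1-z}$ by removing at most $\kappa$ vertices. A *candidate set* is $\emptyset$, or the vertex set of a component of $H-N[A^0\cup A^1]$ for a candidate pair, or the complement of one of these. As $\kappa$ is fixed, all candidates can be listed in polynomial time.

The requirements on layer $j$ involve only $V_{<j}$, $V_{\le j}$ and $(A_j^0,A_j^1)$. They can be tested in polynomial time if (L2) is tested before (L3). Form a digraph on the candidate sets, with an arc from $X$ to $X'\supsetneq X$ whenever $V_{<j}=X$ and $V_{\le j}=X'$ pass the test with some candidate pair. Every path from $\emptyset$ to $V$ gives a layering. We show that such a path exists.

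Fix an embedding of $H$ into an array. Call a column *active* if $H$ meets both of its sides. The vertices of $H$ in an active column form a layer, whose pair consists of the intersections of $V$ with the two sides. The vertices of $H$ in a maximal run of inactive columns form a layer with the empty pair. Empty layers are omitted.

Each cell lies in one row, and consecutive tiles of a row are joined by a single edge. This gives (L1) and (L2). A cell $C$ of an active column lies in one tile $\Gamma$. If it has both an entry and an exit, these are the vertices $p$ and $q$ of $\Gamma$. Extend the weights of $C$ to $\Gamma$ by zeros. Then $C^z$ and $\Gamma^z$ have the same table, so (L3) follows because $\Gamma$ is exclusive.

The pair of an active column is a candidate pair, because every neighbor of a side vertex lies in the opposite side or in the same tile.

It remains to show that the sets $V_{\le j}$ are candidates. Of two consecutive layers, at least one is an active column. By left-right symmetry, it is enough to prove the following claim. *Let column $c$ be active, with pair $(A^0,A^1)$, and let $X\neq\emptyset$ be the set of vertices of $H$ in the earlier columns. Then $X$ is a component of $H-N[A^0\cup A^1]$.*

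No vertex of $X$ has a neighbor in $A^0\cup A^1$. Each neighbor of $X$ outside $X$ is the entry of a tile in column $c$. It has degree at least two in $H$, so by (T2) it has a neighbor in $A^0\cup A^1$. Thus $X$ is a union of components of $H-N[A^0\cup A^1]$, and we must show that $H[X]$ is connected.

A component of $H[X]$ lying in one row would be joined to the rest of $H$ by at most one edge, contrary to 2-connectivity. So each component contains an edge between two rows, and hence meets both sides of some column. Suppose that distinct components $D$ and $D'$ do so in columns $d\le d'<c$, respectively.

Then $D$ meets a side of column $d'$. This is clear if $d=d'$. Otherwise, note that $D$ contains the exit of a tile in column $c-1$, because $H$ is connected. Take a path in $D$ from column $d$ to this exit, and consider its last vertex in a column before $d'$. The next vertex is an entry in column $d'$, and by (T2) the one after it lies in a side of that column.

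This vertex of $D$ is adjacent to a vertex of $D'$ in the opposite side, a contradiction. ∎

Lemmas 2.3, 3.1 and 3.2 give the result of this section. We have not tried to make the degree of the polynomial small.

**Theorem 3.3.** *For every fixed finite set $\mathcal T$ of exclusive tiles, MWSS is solvable in polynomial time for $\mathcal C(\mathcal T)$. No embedding into an array needs to be given.*

## 4 A hard case of the generalized stable set problem

Let $\Gamma$ be the following tile on 15 vertices. Its vertices are

$$p,\ q,\ a_0,\ a_1,\ b_0,\ b_1,\ s_1,\ s_2,\ t_1,\ t_2,\ v$$

and the four words $k=k_1k_2$ of $K=\{00,01,10,11\}$. We also name these words

$$c_0=00,\qquad d_0=11,\qquad c_1=10,\qquad d_1=01.$$

The edges are as follows:

- $K$ is a clique,
- $p\,a_z\,c_z\,d_z\,b_z\,q$ is a path for $z=0,1$,
- $s_i$ and $t_i$ are adjacent to $k\in K$ exactly when $k_i=0$,
- $v$ is adjacent to $s_1,s_2,t_1,t_2$,
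- the sides $Z_0=\{a_0,b_0,t_1,t_2\}$ and $Z_1=\{a_1,b_1,s_1,s_2\}$ are completely joined.

The *core* of $\Gamma^0$ is $K\cup\{t_1,t_2,v\}$, and the core of $\Gamma^1$ is $K\cup\{s_1,s_2,v\}$. The only edges of $\Gamma^z$ that leave its core are $a_zc_z$ and $d_zb_z$.

**Lemma 4.1.** *The tile $\Gamma$ is exclusive.*

**Proof.** Fix weights $w\ge0$. For $k\in K$, let $\varphi_z(k)$ be the maximum weight of a stable set of the core of $\Gamma^z$ that contains $k$. Then

$$
\begin{aligned}
\varphi_0(k)&=w(k)+\max\{w(v),\ k_1w(t_1)+k_2w(t_2)\},\\
\varphi_1(k)&=w(k)+\max\{w(v),\ k_1w(s_1)+k_2w(s_2)\}.
\end{aligned}
$$

Suppose that $\varphi_z(k)\le\varphi_z(k')$ for some $k\in\{c_z,d_z\}$ and $k'\in\{c_{1-z},d_{1-z}\}$. A stable set of the core containing $k'$ has no neighbor outside the core in $\Gamma^z$. So in any stable set of $\Gamma^z$ containing $k$, the part in the core can be replaced without loss by one containing $k'$. Hence $\Gamma^z$ has the same table as $\Gamma^z-k$. In the latter graph $p$ and $q$ lie in different components, so $\Gamma^z$ splits.

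Now assume that neither $\Gamma^0$ nor $\Gamma^1$ splits, and put $\Delta=\varphi_1-\varphi_0$. For $k\in\{10,01\}$ and $k'\in\{00,11\}$ we have $\varphi_1(k)>\varphi_1(k')$ and $\varphi_0(k')>\varphi_0(k)$. Therefore

$$\min\{\Delta(10),\Delta(01)\}>\max\{\Delta(00),\Delta(11)\}. \tag{4.1}$$

Put $\sigma_i=\max\{w(v),w(s_i)\}$ and $\tau_i=\max\{w(v),w(t_i)\}$. Then

$$\Delta(00)=0,\qquad \Delta(10)=\sigma_1-\tau_1,\qquad \Delta(01)=\sigma_2-\tau_2.$$

By (4.1), $\sigma_i>\tau_i\ge w(v)$, and so $\sigma_i=w(s_i)$ for $i=1,2$. Since $\max\{w(v),w(t_1)+w(t_2)\}\le\tau_1+\tau_2$, we obtain

$$\Delta(11)\ge\sigma_1+\sigma_2-\tau_1-\tau_2=\Delta(10)+\Delta(01)>\Delta(10).$$

This contradicts (4.1). ∎

Let $G_{m,n}$ be the $m\times n$ array of copies of $\Gamma$, signed as follows. In each tile, the edges $s_1v$ and $s_2v$ have a minus at $v$. All other ends have a plus. Different signs meet only at the copies of $v$, where transitivity asks for the $(+,+)$-edges between $\{s_1,s_2\}$ and $\{t_1,t_2\}$. These edges are present, so $G_{m,n}$ is pure and closed.

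The graph $G_{m,n}^{++}$ is the array in which each tile has lost the two edges $s_1v$ and $s_2v$. This small change lets a row act as a path for every $z$.

**Lemma 4.2.** *Let $\Phi_1,\dots,\Phi_m$ be conjunctions of literals in $z_1,\dots,z_n$, and let $\nu(z)$ count those true at $z$. Put $F=G_{2m,n}^{++}$. One can compute in polynomial time weights $w$ in $\{0,\dots,5\}$ such that*

$$\alpha(F^z,w)=m(12n-1)+\nu(z)\qquad\text{for all } z\in\{0,1\}^n.$$

**Proof.** In every tile of a row $i\le m$, put

$$w(00)=5,\quad w(01)=w(10)=4,\quad w(11)=1,$$
$$w(s_1)=w(s_2)=2,\quad w(t_1)=w(t_2)=w(v)=4.$$

Give weight 1 to $p,q,a_0,a_1,b_0,b_1$, with two exceptions. The exit of the last tile has weight 0. In column $j$, the vertex $b_\varepsilon$ has weight 0 if setting $z_j=\varepsilon$ falsifies a literal of $\Phi_i$.

The list below gives the maximum weight of a stable set of the core in column $j$ of $F^z$, according to the vertex of $K$ that it contains. Recall that $v$ is not adjacent to $s_1$ or $s_2$ in $F$.

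| vertex of $K$ | none | $c_0=00$ | $d_0=11$ | $c_1=10$ | $d_1=01$ |
|---|---|---|---|---|---|
| $z_j=0$ | 8 | 9 | 9 | 8 | 8 |
| $z_j=1$ | 8 | 9 | 9 | 10 | 10 |

So the core contributes $8+z_j$ if both $c_{z_j}$ and $d_{z_j}$ are avoided, and one more if either of them is used. Consequently the optimum of row $i$ in $F^z$ is $\sum_j(8+z_j)$ plus the optimum of the path that runs through $p,a_{z_j},c_{z_j},d_{z_j},b_{z_j},q$ in each column $j$, where $c_{z_j}$ and $d_{z_j}$ now have weight 1.

Drop the last vertex of this path, which has weight 0. There remain $6n-1$ vertices with weights 0 or 1. The $3n-1$ vertices in even positions all have weight 1. The only stable set of size $3n$ consists of the odd positions, which hold the vertices $p$, $c_{z_j}$ and $b_{z_j}$. It has weight $3n$ exactly when $\Phi_i(z)$ is true. Hence the optimum of the path is $3n$ if $\Phi_i(z)$ is true, and $3n-1$ otherwise.

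In the other $m$ rows, give weight 1 to every $a_0$ and weight 0 to all other vertices. Each such row contributes $\sum_j(1-z_j)$. No edge of $F^z$ joins different rows, so summing over the rows gives the formula. ∎

We can now prove the main theorem.

**Theorem 4.3.** *The hereditary class $\mathcal C=\mathcal C(\{\Gamma\})$ has the following properties.*

(a) *MWSS is solvable in polynomial time for $\mathcal C$.*

(b) *GSSP is NP-hard for pure and closed bidirected graphs $G$ with $\underline G\in\mathcal C$ and weights in $\{0,\dots,5\}$. Under ETH, these instances cannot be solved in time $2^{o(\sqrt N)}$, where $N$ is the number of vertices.*

(c) *For pure and closed $G$ with $\underline G\in\mathcal C$ and weights in $\{-5,\dots,5\}$, it is NP-hard to distinguish the optimal value 0 from the optimal value 1.*

**Proof.** Part (a) follows from Theorem 3.3 and Lemma 4.1.

For (b), take a 3-CNF formula $\Psi$, apply Lemmas 2.4 and 4.2, and put $\beta=m(12n-1)+r$. By Lemma 2.1 and (3.1), the optimal value for $G_{2m,n}$ is $\beta+1$ if $\Psi$ is satisfiable and $\beta$ otherwise. The graph has $N=30mn=O((n+r)^2)$ vertices. Under ETH, satisfiability of $\Psi$ cannot be decided in time $2^{o(n+r)}$ [10].

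For (c), let $z=(1,\dots,1)$. The blocks of $F^z$ have bounded size, so we can find a stable set of weight $\beta$ in it. Extend this set to a maximal stable set $I$ of $F$, which is a solution by Lemma 2.1. If $w(I)>\beta$, then $\Psi$ is satisfiable, and we output a single vertex of weight 1.

Otherwise, reflect at all vertices of $I$ and negate their weights. This lowers the value of every solution by $\beta$. The new graph is closed and has the same underlying graph. It is pure because $\emptyset$ is now a solution. Its optimal value is 1 if $\Psi$ is satisfiable and 0 otherwise. ∎

By (c), when weights of both signs are allowed, no polynomial time algorithm achieves any approximation ratio for these graphs unless P = NP. Parts (a) and (b) settle the question raised in the introduction.

**Corollary 4.4.** *Unless P = NP, GSSP for closed $G$ cannot be solved in polynomial time, even with an oracle for MWSS on all induced subgraphs of $\underline G$ with arbitrary integral weights.*

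**Proof.** For $\underline G\in\mathcal C$, every query can be answered in polynomial time by Theorem 4.3(a). ∎

As an example, let us put the weights of Lemma 4.2 on the underlying graph. Nothing changes for $z_j=0$. For $z_j=1$, the vertex $v$ now competes with $s_1$ and $s_2$, and the second line of the list becomes $4,9,5,8,8$. The vertex $00$ is better than both $c_1$ and $d_1$, so the row is cut at every column with $z_j=1$. Lemma 4.1 says that any weights which repair this cut will cut the row for $z_j=0$ instead.

## 5 A separation in the opposite direction

Let $W$ be the tile with vertices $p,q,v,s_1,s_2,t_1,t_2$ which consists of the paths $p\,s_1\,v\,s_2\,q$ and $p\,t_1\,v\,t_2\,q$, together with all edges between its sides $Z_0=\{t_1,t_2\}$ and $Z_1=\{s_1,s_2\}$.

Sign an array of copies of $W$ as before: the edges $s_1v$ and $s_2v$ have a minus at $v$, and all other ends have a plus. The result is closed, for the same reason as in Section 4. Let $\mathcal D$ be the class of all bidirected graphs obtained from these signed arrays by vertex deletions and reflections. All its members are closed.

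**Theorem 5.1.** *GSSP is solvable in polynomial time for $\mathcal D$, with arbitrary integral weights. MWSS is NP-hard for $\{\underline G\mid G\in\mathcal D\}$, even with unit weights.*

**Proof.** Let $W_s$ and $W_t$ be the tiles obtained from $W$ by deleting the edges $s_1v,s_2v$ and the edges $t_1v,t_2v$, respectively. In $W_s^1$ and in $W_t^0$, the entry and the exit lie in different components. So both tiles are exclusive.

Let $G\in\mathcal D$. Reflecting at the vertices of negative weight keeps $G$ in $\mathcal D$, so we may assume $w\ge0$. By Lemma 2.1, it suffices to solve MWSS for $G^{++}$.

Compare $G$ with a signed array from which it arises. A reflected vertex other than a copy of $v$ has only minus ends, and is isolated in $G^{++}$. A copy of $v$ loses its edges to $t_1,t_2$ in $G^{++}$ if it is reflected, and its edges to $s_1,s_2$ otherwise. So $G^{++}$ without its isolated vertices belongs to $\mathcal C(\{W_s,W_t\})$, and Theorem 3.3 applies.

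The hardness proof is essentially that of [2]. Take the conjunctions of Lemma 2.4 and the $m\times(2n+1)$ array of copies of $W$, with column $2j$ representing $z_j$. Give all vertices weight 1, with one exception. In row $i$ and column $2j$, the vertices of side $\varepsilon$ have weight 0 if setting $z_j=\varepsilon$ falsifies a literal of $\Phi_i$.

Once a side is chosen in every column, each row is a path on $10n+5$ vertices, and the side vertices of the even columns occupy odd positions. As in Lemma 4.2, row $i$ contributes $5n+3$ if $\Phi_i(z)$ is true, and $5n+2$ otherwise. By (3.1), the optimum is $m(5n+2)+\max_z\nu(z)$. Deleting the vertices of weight 0 gives an instance with unit weights. ∎
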